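# An Adaptive Global Optimization Algorithm in High Dimension and Its Optimality under the Isotropic Wiener Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a random function on the unit ball of $\mathbb R^d$ from exact function values, when the function is Lévy's Brownian motion. For each sufficiently small fixed $\varepsilon$, order $d\,\varepsilon^{-1}\log^3(1/\varepsilon)$ adaptive evaluations suffice to reach relative error $\varepsilon$ with probability tending to 1 as $d\to\infty$. Up to an absolute constant factor, every algorithm needs this many.

**Keywords:** global optimization, Wiener measure, high dimension, complexity.

## 1. Introduction

The Wiener process has been a model for irregular multimodal objectives since the first statistical methods of global optimization (Kushner, 1962; Mockus, 1972). For one variable, adaptive search is very effective under this model. Nonadaptive algorithms with $n$ evaluations have mean error of order at least $n^{-1/2}$ (Ritter, 1990), while the algorithm of Calvin (2011) has error at most $\exp(-c\sqrt n)$ with probability tending to 1. Further upper bounds are in Calvin et al. (2017) and Grill et al. (2018), and a lower bound is in Calvin (2007). These algorithms subdivide the domain, which in $d$ variables would take exponentially many cells. We ask what adaptive search can achieve when $d$ is large.

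Let $f$ follow the isotropic Wiener measure (Wasilkowski, 1993). Thus $f$ is a continuous centered Gaussian function on $\mathbb R^d$ with

$$f(0)=0,\qquad E(f(s)-f(t))^2=|s-t|. \tag{1}$$

Along every line it is as rough as a Wiener process. Let $B$ be the closed unit ball and $M=\min_Bf$. An algorithm evaluates $f$ at a nonrandom number of points $t_1,\dots,t_n\in B$, each a measurable function of the earlier values and an independent random seed. It then reports a point $X\in B$, for example the best point evaluated. Its error is $\Delta_n=f(X)-M$.

We show that for each small fixed $\varepsilon$, as $d\to\infty$, the number of evaluations needed for $\Delta_n\le\varepsilon|M|$ with high probability has exact order $d\,\varepsilon^{-1}\log^3(1/\varepsilon)$. The order of the limits matters: nothing is claimed for fixed $d$ and $\varepsilon\to0$.

The closest earlier work concerns spin glasses, whose connection with fields with isotropic increments is developed in Fyodorov and Sommers (2007) and Klimovsky (2012). We use the ground state formula of Chen and Sen (2017). Moving from the origin to the sphere by orthogonal steps is due to Subag (2021), and steering by gradient increments to Montanari (2019) and El Alaoui et al. (2021); see also Sellke (2021). Benning and Döring (2026) analyze gradient methods on isotropic fields by Gaussian conditioning. All these algorithms use derivatives of a smooth function. The hardness results of Huang and Sellke (2022) apply to stable algorithms. Here there are no derivatives, and the lower bound covers every algorithm.

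Several tools are adapted from elsewhere: dyadic estimation of partial sums (Dwork et al., 2010), decorrelation by conditioning (Barak et al., 2011), the dyadic shift (Petermichl, 2000), and low-degree approximation of the OR function (Nisan and Szegedy, 1994). The treatment of tensor squares in Lemma 8 was suggested by Vybíral (2020).

Below, $c$ and $C$ are absolute positive constants that may change from line to line, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We use the standard fact that Gaussian conditioning on adaptively chosen observations is computed as if the points had been fixed. In particular, the standardized prediction errors are independent standard normals.

Section 2 gives the algorithm and states the theorems. Section 3 proves the upper bound and Section 4 the lower bounds.

## 2. The Algorithm

Since $-f$ has the same law as $f$, we describe and analyze maximization. On the unit sphere the covariance of $f$ is $\xi(\langle s,t\rangle)$, where

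$$\xi(q)=1-\sqrt{(1-q)/2}=\sum_{p\ge0}a_pq^p,\qquad a_p\ge c(p+1)^{-3/2}.$$

Put $\kappa(q)=\xi'(q)=(8(1-q))^{-1/2}$. The tangent to this convex function at $2/3$ passes through the origin. Let $\Lambda\le\kappa$ equal the tangent on $[0,2/3]$ and equal $\kappa$ on $[2/3,1)$. Set

$$\mu=\int_0^1\sqrt{\Lambda'(q)}\,dq=(27/2)^{1/4}.$$

The algorithm takes difference quotients with long steps around interior points. It follows a plan, independent of $d$, that is computed from a scalar model of these quotients.

*The model.* Let $G$ be the centered Gaussian process on the open unit ball of $\ell_2$ with covariance $\kappa(\langle s,s'\rangle)$, and let $r_s=\sqrt{1-|s|^2}$. A *measurement* is a signed measure $\pi=\delta_s$ or $\pi=\delta_s-\delta_{s'}$ with $s\ne s'$. We call $s,s'$ its *centers*. Let $v(\pi)>0$ be the variance, computed from (1), of

$$\int\frac{f(s+r_su)-f(s-r_su)}{2r_s}\,\pi(ds),$$

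where $u$ is a unit vector orthogonal to the centers.

A *plan* consists of measurements $\pi_1,\dots,\pi_A$ and a unit vector $x\in\mathbb R^A$, where the centers of $\pi_a$ are supported on coordinates $1,\dots,a-1$. With independent standard normals $\zeta_a$, put

$$Y_a=\int G\,d\pi_a+\sqrt{2v(\pi_a)}\,\zeta_a.$$

Let $\ell\ell^T$ be the Cholesky factorization of the covariance matrix of $Y$, and define

$$h(y)=\ell^{-1}\Big(\int\kappa(\langle s,y\rangle)\,\pi_a(ds)\Big)_{a\le A},\qquad |y|\le1.$$

For $|y|<1$, $h_a(y)$ is the covariance of $G(y)$ with the $a$th standardized prediction error.

*The plan.* Fix a small $\eta>0$ and start with $m_0=0$. At stage $j\ge0$ write $q_j=|m_j|^2$ and $\kappa_j=\kappa(q_j)$. Append measurements with centers in the span of $m_0,\dots,m_j$ so that

$$\operatorname{Var}\big(G(m_j)\mid\text{all }Y_a\text{ so far}\big)\le\eta\kappa_j^{5/4}. \tag{2}$$

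These measurements are specified in the proof of Lemma 5. Let $Q_j$ be the variance of the conditional mean of $G(m_j)$. Let $w_j$ be the part of $h(m_j)$ on the coordinates added in stage $j$. Define $q_{j+1}$ by

$$\Lambda(q_{j+1})=Q_j+6\eta Q_j^{5/4},$$

but raise it to 1 if it exceeds $1-\eta^4$. Set

$$m_{j+1}=m_j+\sqrt{q_{j+1}-q_j}\;w_j/|w_j|.$$

When $q_{j+1}=1$, stop with $x=m_{j+1}$.

*The evaluations.* Draw independent uniformly random orthonormal bases $U_1,\dots,U_A$ of $\mathbb R^d$ and independent standard normal vectors $\mathbf N_a$. Batch $a$ produces a vector $\mathbf Z_a\in\mathbb R^d$, and we write $\bar s=d^{-1/2}\sum_bs_b\mathbf Z_b$. With at most $4d$ evaluations, compute

$$\mathbf Y_a=\sum_{u\in U_a}u\int\frac{f(\bar s+r_su)-f(\bar s-r_su)}{2r_s}\,\pi_a(ds)+\sqrt{\operatorname{Var}Y_a-v(\pi_a)}\;\mathbf N_a .$$

Let $\mathbf L$ be the Cholesky factor of the covariance matrix of $(\mathbf Y_1,\dots,\mathbf Y_a)$, computed as if the points were fixed. Then $\mathbf Z_a$ is the last block of $\mathbf L^{-1}(\mathbf Y_1,\dots,\mathbf Y_a)$. After batch $A$, report $\bar x$.

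To minimize within $B$, apply this procedure to $-\sqrt\lambda f(\cdot/\lambda)$ with $\lambda=1+d^{-1/4}$. This function again satisfies (1), and all points get divided by $\lambda$. If a point still lies outside $B$, stop and report 0. For fixed $\eta$, the arithmetic cost is $O(d^3)$.

Our main results are the following.

**Theorem 1.** *As $d\to\infty$, $M/\sqrt d\to-(27/2)^{1/4}$ in probability. There are absolute constants $c,C$ such that, for each fixed $\varepsilon\in(0,1/2]$, the algorithm with $\eta=c\varepsilon$ makes $n\le Cd\,\varepsilon^{-1}\log^3(1/\varepsilon)$ evaluations and satisfies*

$$P(\Delta_n\le\varepsilon|M|)\to1\qquad(d\to\infty).$$

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$, every sequence of algorithms with $n\le cd\,\varepsilon^{-1}\log^3(1/\varepsilon)$ satisfies*

$$P(\Delta_n\le\varepsilon|M|)\to0\qquad(d\to\infty).$$

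Adaptivity is essential for a cost linear in $d$.

**Theorem 3.** *If $n=O(d)$ and the evaluation points are chosen independently of $f$, then $P(\Delta_n\le0.68|M|)\to0$ as $d\to\infty$, however $X$ is computed from the values.*

## 3. Convergence

Let $\beta=(\Lambda')^{-1/2}$. It is constant on $[0,2/3]$ and equals $2^{5/4}(1-q)^{3/4}$ on $[2/3,1]$, so it is concave and nonincreasing. Since $\kappa=\Lambda$ wherever $\beta'\ne0$, integration by parts gives

$$a_1\beta(0)+\int_0^1\xi''\beta=\int_0^1\kappa|\beta'|=\int_0^1\frac1\beta=\mu. \tag{3}$$

Let $S$ be the unit sphere and put $\Phi(t)=\bigoplus_p\sqrt{a_p}\,t^{\otimes p}$. If $W$ is an isonormal Gaussian process on $\bigoplus_p(\mathbb R^d)^{\otimes p}$, then $F(t)=W(\Phi(t))$, $t\in S$, has the law of $f$ on $S$. For an integer $p_0$, let $\Psi$ and $\xi_0$ be $\Phi$ and $\xi$ with the terms $p>p_0$ removed, and put $F_0=W(\Psi)$.

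**Lemma 1.** *Let $\omega>0$, and fix sufficiently large integers $p_0,R$. With probability tending to 1,*

$$\max_S|F-F_0|\le\omega\sqrt d,\qquad\max_{s,t\in B,\ |s-t|\le1/R}|f(s)-f(t)|\le\omega\sqrt d,\qquad\max_Bf\le(\mu+3\omega)\sqrt d.$$

*Proof.* The canonical metrics of $f$ and $F-F_0$ are at most $|s-t|^{1/2}$. In this metric $B$ is covered by $(3/u^2)^d$ balls of radius $u\le1$. The variance of $F-F_0$ tends to 0 as $p_0\to\infty$. Dudley's entropy bound and Gaussian concentration (Lifshits, 1995) give the first two claims.

Theorem 1 of Chen and Sen (2017) gives the following. Let $H$ be a centered Gaussian field on $S$ with covariance $\zeta(\langle s,t\rangle)$, where $\zeta$ is a polynomial with nonnegative coefficients and no terms of degree below 2. For $z\ge0$ and a unit vector $e$,

$$d^{-1/2}\max_{t\in S}\big(H(t)+z\sqrt d\,\langle e,t\rangle\big)\to\min_\phi\frac12\Big(z^2\phi(0)+\int_0^1\big(\zeta''\phi+1/\phi\big)\Big)$$

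in $L^1$. The minimum is over positive, continuous, concave, nonincreasing functions $\phi$ on $[0,1]$.

Now $F_0$ is the sum of a constant of order $O_P(1)$, a term $\sqrt{a_1}\langle\mathbf N,t\rangle$ with $\mathbf N$ standard normal, and an independent rotation-invariant $H$ with $\zeta''\le\xi''$. Take $\phi$ to be $\beta$ plus a small constant. By (3), $\max F_0\le(\mu+\omega)\sqrt d$ with probability tending to 1. The maximum of $f$ on $\rho S$ has the law of $\sqrt\rho\max F$. Taking $\rho=1/R,2/R,\dots,1$ gives the third claim. ∎

**Lemma 2.** *For any fixed plan, $f(\bar x)/\sqrt d\to\langle x,h(x)\rangle$ in probability. With probability tending to 1, all points used have norm at most $1+d^{-1/4}$.*

*Proof.* Implied constants may depend on the plan. Given the bases, the $\mathbf Z_a$ are independent standard normal vectors. Put $\rho=d^{-1/2}\log d$. With probability tending to 1, the Gram matrix of all the basis vectors together with the $\mathbf Z_a/\sqrt d$ differs from the identity by at most $\rho$ in each entry. On this event all points used have norm $1+O(\rho)$.

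For distinct basis vectors $u,u'$, the covariance of the quotients at centers $s,s'$ is

$$-\frac1{8r_sr_{s'}}\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,|\bar s-\bar s'+\sigma r_su-\sigma'r_{s'}u'|=\kappa(\langle s,s'\rangle)\langle u,u'\rangle+O(\rho^2).$$

To see this, expand the square root around the squared distance $2-2\langle s,s'\rangle>0$. Of the first-order terms, only the one containing $\sigma\sigma'$ survives the summation. Also, the integral multiplying $u$ in $\mathbf Y_a$ has variance $v(\pi_a)+O(\rho)$. So the full covariance matrix $\mathbf K=\mathbf L\mathbf L^T$ satisfies

$$\|\mathbf K-\ell\ell^T\otimes I\|_2=O(\log^2d).$$

The added noise bounds the eigenvalues of both matrices away from 0. The differential of the inverse Cholesky factor is $-\operatorname{low}(\mathbf L^{-1}\,d\mathbf K\,\mathbf L^{-T})\mathbf L^{-1}$, where low keeps the strictly lower triangle and half the diagonal. Integrating along the segment between the two matrices gives $\|\mathbf L^{-1}-\ell^{-1}\otimes I\|_2=O(\log^2d)$. Thus the blocks $\mathbf R_{ab}$ of $\mathbf L^{-1}$ have bounded operator norm and trace $d(\ell^{-1})_{ab}+o(d)$.

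By the same expansion, the covariance of a quotient with $f(\bar x)$ is

$$\kappa(\langle s,x\rangle)\langle u,\bar x-\bar s\rangle+\tfrac12\langle u,\bar s\rangle+O(\rho^2).$$

Hence the covariance of $\mathbf Y_b$ with $f(\bar x)$ is $(\ell h(x))_b\,\bar x+\bar y_b$, up to a vector of norm $o(1)$. Here $y_b$ is nonrandom and supported on coordinates below $b$. The conditional variance of $f(\bar x)$ is at most $|\bar x|$, so

$$f(\bar x)=\sum_{b\le a}\big\langle\mathbf Z_a,\mathbf R_{ab}\big((\ell h(x))_b\,\bar x+\bar y_b\big)\big\rangle+o_P(\sqrt d).$$

The matrix $\mathbf R_{ab}$ is determined before batch $a$. Therefore $\langle\mathbf Z_a,\mathbf R_{ab}\mathbf Z_{a'}\rangle=1_{\{a=a'\}}\operatorname{tr}\mathbf R_{ab}+O_P(\sqrt d)$. The sum is thus $\sqrt d\sum_{b\le a}x_a(\ell^{-1})_{ab}(\ell h(x))_b+o_P(\sqrt d)$, as claimed. ∎

**Lemma 3.** *Let $\eta$ be small. As long as (2) holds, the recursion is well defined and*

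$$\kappa_{j+1}\ge\kappa_j+\eta\kappa_j^{5/4}. \tag{4}$$

*If (2) always holds, the recursion stops and $\langle x,h(x)\rangle\ge\mu-C\eta$.*

*Proof.* Put $\vartheta(Q)=Q+6\eta Q^{5/4}$ and $Q_{-1}=0$. Since $q_j\le1-\eta^4$, we have $\eta\kappa_j^{1/4}\le\sqrt\eta$. By (2), $\kappa_j\ge Q_j\ge\kappa_j-\eta\kappa_j^{5/4}\ge\kappa_j/2$. Hence

$$\vartheta(Q_j)\ge\kappa_j+\eta\kappa_j^{5/4}>\Lambda(q_j)=\vartheta(Q_{j-1}).$$

This gives $Q_j>Q_{j-1}$ and $q_{j+1}>q_j$. Since $\kappa\ge\Lambda$, it also gives (4), so the recursion stops.

The centers of stages $0,\dots,j$ vanish on the coordinates of stages $j$ and later. So $h(m_j),h(m_{j+1}),\dots,h(x)$ agree on the coordinates of stages $0,\dots,j$. Thus $|w_j|^2=Q_j-Q_{j-1}>0$ and

$$\langle x,h(x)\rangle=\sum_j\sqrt{(q_{j+1}-q_j)(Q_j-Q_{j-1})}.$$

For a lower bound we may use the last $q_{j+1}$ before it is raised to 1. Then $\Lambda(q_{j+1})-\Lambda(q_j)\le(1+8\eta\kappa_j^{1/4})(Q_j-Q_{j-1})$ for every $j$. By Cauchy–Schwarz, the $j$th term is at least $(1-4\eta\kappa_j^{1/4})\int_{q_j}^{q_{j+1}}\sqrt{\Lambda'}$. The sum is therefore at least

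$$\int_0^{1-\eta^4}\sqrt{\Lambda'}-4\eta\int_0^1\kappa^{1/4}\sqrt{\Lambda'}\ge\mu-C\eta.\qquad∎$$

It remains to achieve (2) cheaply. We estimate short increments of $G$ by interpolation along long segments.

**Lemma 4.** *Let $K\ge1$ and $0<z\le1/2$. There are at most $K+1$ weights $\omega_\nu$ and pairs $z_\nu\ne z_\nu'$ in $[-3/4,3/4]$ such that*

$$g(z)-g(0)=\sum_\nu\omega_\nu\big(g(z_\nu)-g(z_\nu')\big)$$

*for all polynomials $g$ of degree at most $K$, and $T=\sum_\nu|\omega_\nu||z_\nu-z_\nu'|^{1/2}\le4z\sqrt K$.*

*Proof.* Let $[g]$ be the Hölder-$\frac12$ seminorm on $[-3/4,3/4]$, and put $\tilde g(\phi)=g(\frac34\cos\phi)$. Bernstein's inequality gives $\max|\tilde g''|\le K\max|\tilde g'|$. A step of length $1/K$ from a maximizer of $|\tilde g'|$ then shows that $\max|\tilde g'|/(2K)\le[g]K^{-1/2}$. Hence $|g'|\le4\sqrt K[g]$ on $[0,1/2]$.

Polynomials modulo constants form a space of dimension $K$ with norm $[\cdot]$. Its dual unit ball is the convex hull of the compact set consisting of 0 and the functionals $(g(y)-g(y'))/|y-y'|^{1/2}$. Carathéodory's theorem finishes the proof. ∎

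**Lemma 5.** *For small $\eta$, condition (2) can be met at every stage with a total of $A\le C\eta^{-1}\log^3(1/\eta)$ measurements.*

*Proof.* Let $L=\log(1/\eta)$ and $K=\lceil C_1L\rceil$, where $C_1$ is a large constant. Divide the stages into epochs. An epoch starting at $j_0$ consists of the stages $j\ge j_0$ with $\kappa_j\le1.1\kappa_{j_0}$. Put $\theta=\eta\kappa_{j_0}^{1/4}\in[\eta/2,\sqrt\eta]$. We argue by induction on $j$, so (4) gives $j-j_0\le1/\theta$.

At stage $j_0$, repeat the measurement $\delta_{m_{j_0}}$ a total of $\lceil C_1/\theta\rceil$ times. It has $v=\sqrt2\kappa_{j_0}$.

At a later stage $j$ of the epoch, let $j-i$ be the largest power of 2 dividing $j-j_0$. Define

$$s(z)=m_i+z\sqrt{1-q_i}\;\frac{m_j-m_i}{|m_j-m_i|}.$$

Since $m_j-m_i\perp m_i$, we have $m_j=s(z^{(j)})$ with $(z^{(j)})^2=(q_j-q_i)/(1-q_i)<1/4$. The covariance of $G(s(\cdot))$ is $\kappa_i(1-zz')^{-1/2}$. So $G(s(z))$ is a power series with independent coefficients of variance at most $\kappa_i$.

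Apply the formula of Lemma 4, with $z=z^{(j)}$, to this series. It yields $G(m_j)-G(m_i)$ with mean squared error at most

$$C\kappa_iK\sum_{r>K}r^2(3/4)^{2r}\le\eta^2\kappa_i.$$

For $|z|,|z'|\le3/4$, the radii $r_{s(z)}$ and $r_{s(z')}$ are comparable to $\sqrt{1-q_i}$. The two centers, and the two radii, differ by at most $C\sqrt{1-q_i}\,|z-z'|$. By (1),

$$v(\delta_{s(z)}-\delta_{s(z')})\le C\kappa_i|z-z'|.$$

Repeat the measurement of the $\nu$th pair $\lceil C_1LT|\omega_\nu||z_\nu-z_\nu'|^{1/2}/\theta\rceil$ times, and use the averages in the formula. This adds independent noise of variance at most $C\kappa_i\theta/(C_1L)$. It takes at most $K+1+16C_1LK(z^{(j)})^2/\theta$ measurements.

Iterating $j\mapsto i$ reaches $j_0$ in at most $CL$ steps. Summing the estimates gives $G(m_j)$ with mean squared error at most

$$C\kappa_{j_0}(\theta/C_1+L^2\eta^2)\le\theta\kappa_{j_0}\le\eta\kappa_j^{5/4}.$$

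This proves (2).

For each of the at most $CL$ values of $j-i$, the intervals $(i,j]$ are disjoint. Hence $\sum_j(z^{(j)})^2\le CL$ over the epoch, and the epoch costs at most $CL^3/\theta$. Since $\theta$ grows geometrically from epoch to epoch, the total is at most $CL^3/\eta$. ∎

By Lemmas 2, 3 and 5, at most $Cd\,\eta^{-1}\log^3(1/\eta)$ evaluations give a point of $B$ with value at least $(\mu-C\eta)\sqrt d$, with probability tending to 1. Since $\eta$ is arbitrary, Lemma 1 shows that $\max_Bf/\sqrt d\to\mu$. Taking $\eta=c\varepsilon$ proves Theorem 1.

## 4. Lower Bounds

We first pass to the sphere, using the classical invariance of (1) under inversion. Let $\sigma(t)=(2t,|t|^2-1)/(1+|t|^2)$ be inverse stereographic projection into $\mathbb R^{d+1}$, with pole $e$. Put $w(t)=\sqrt{(1+|t|^2)/2}$. Then

$$|\sigma(s)-\sigma(t)|=\frac{|s-t|}{w(s)w(t)},\qquad|\sigma(t)-e|=\frac{\sqrt2}{w(t)}.$$

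With $F$ taken in dimension $d+1$, let $\tilde f(t)=w(t)(F(\sigma(t))-F(e))$. These identities show that $f=\tilde f-\tilde f(0)$ satisfies (1). So $n$ evaluations of $f$, anywhere in $\mathbb R^d$, can be simulated by $n+2$ evaluations of $F$. Moreover, $f(t)=F(t,0)+O_P(1)$ uniformly on $|t|=1$.

By Lemma 1, at a cost of $\omega\sqrt d$ we may round the radius of the reported point to one of $1/R,\dots,1$. For each such radius $\rho$, apply the simulation to $\rho^{-1/2}f(\rho\,\cdot)$ and report the direction of the point. Thus any positive asymptotic upper bound on $F(X)/\sqrt d$ carries over to $f(X)/\sqrt d$. Nonadaptive algorithms remain nonadaptive.

From now on, an algorithm evaluates $F$ at no more than $\alpha d$ points of $S\subset\mathbb R^d$, with $\alpha$ fixed, and reports $X\in S$. Fix $p_0$ and an integer $J$. We may assume that the points are distinct and form $J$ consecutive blocks of $b=\lceil\alpha d/J\rceil$ points, so that $n=Jb$. Let $\mathcal F_k$ be generated by the seed and the first $k$ values.

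**Lemma 6.** *There is an $\mathcal F_n$-measurable variable $\Theta$ with at most $\sqrt d$ values such that, with $\mathcal G_j=\sigma(\mathcal F_{jb},\Theta)$ and $\Sigma_j=\operatorname{Cov}(X\mid\mathcal G_j)$, we have $E\|\Sigma_j\|\to0$ for $1\le j\le J$.*

*Proof.* Fix $\theta\in(0,1)$ and start with constant $\Theta$. If $E\|\Sigma_j\|>\theta$, take a $\mathcal G_j$-measurable unit top eigenvector $u$ of $\Sigma_j$, and append $\lfloor2\langle u,X\rangle/\theta\rfloor$ to $\Theta$. The conditional variance of $\langle u,X\rangle$ falls to at most $\theta^2/4$. So $E|E(X\mid\mathcal G_j)|^2$ rises by at least $\theta/2$, and the corresponding quantities for other indices do not fall.

These $J$ quantities are at most 1, so the procedure stops within $2J/\theta$ steps. The number of values of $\Theta$ is then bounded in terms of $J$ and $\theta$. Let $\theta\to0$ slowly enough with $d$. ∎

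Put $m_0=0$ and $m_j=E(X\mid\mathcal G_j)$ for $j\ge1$, so that $m_J=X$. Let $1\le j\le l\le J$, and let $T$ be a $\mathcal G_j$-measurable linear map on $(\mathbb R^d)^{\otimes r}$ with $\|T\|_2\le1$. Then

$$E|T(m_l^{\otimes r}-m_j^{\otimes r})|^2\le r^2E\|\Sigma_j\|. \tag{5}$$

For $r=1$ this follows from $\operatorname{Cov}(m_l\mid\mathcal G_j)\preceq\Sigma_j$. In general, change one factor at a time. Each resulting term has norm at most $|T'(m_l-m_j)|$, where $T'$ is $T$ regarded as a linear map of that one slot and has the same Hilbert–Schmidt norm.

Apply Gram–Schmidt to $\Phi(t_1),\Phi(t_2),\dots$ to get $\phi_1,\phi_2,\dots$. The variables $Z_k=W(\phi_k)$ are the standardized prediction errors. Let $\Pi_j$ project onto the span of the $\phi_k$ in block $j$, and let $D(y)$ be the derivative of $\Psi$ at $y\in B$. Then $\|D(y)\|\le C_0$ and $\|D(y)-D(y')\|\le C_0|y-y'|$, where $C_0$ denotes constants depending only on $p_0$. Define

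$$q_l=|m_l|^2,\qquad Q_l=\frac1d\sum_{j\le l}\|\Pi_jD(m_j)\|_2^2,\qquad V_l=\frac1d\Big\|\Big(\mathrm{Id}-\sum_{j\le l}\Pi_j\Big)D(m_l)\Big\|_2^2.$$

Note that $Q_j-Q_{j-1}\le C_0b/d$.

Also apply Gram–Schmidt to $t_1^{\otimes r},t_2^{\otimes r},\dots$ to get symmetric tensors $\psi_k^r$, with $\psi_k^r=0$ in case of linear dependence. Write $\psi[y]$ for the contraction of one slot of $\psi$ with $y$.

**Lemma 7.** *For $1\le j\le l\le J$ and $1\le r\le p_0$,*

$$\langle m_j,m_l\rangle=q_j+o_P(1),\qquad Q_l+V_l=\xi_0'(q_l)+o_P(1), \tag{6}$$

$$\sum_{k\le jb}|\psi_k^r[m_l-m_j]|^2=o_P(d), \tag{7}$$

$$\frac{F_0(X)}{\sqrt d}\le\sum_{j=1}^J\sqrt{Q_j-Q_{j-1}}\;|m_j-m_{j-1}|+C_0\sqrt{\alpha/J}+o_P(1). \tag{8}$$

*Proof.* The first part of (6), and (7), follow from (5) for maps of one slot. The vector $D(y)^T\phi_k$ is a sum of terms $T_ry^{\otimes r}$ with $\|T_r\|_2\le C_0$. So (5), summed over block $j$, gives $\|\Pi_j(D(m_l)-D(m_j))\|_2^2=o_P(d)$. Since $\|D(y)\|_2^2=d\,\xi_0'(|y|^2)+O(1)$, the second part of (6) follows.

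Let $W_j=\sum Z_k\phi_k$, summed over block $j$. We claim that

$$\langle W_j,\Psi(m_{j-1})\rangle=o_P(\sqrt d),\qquad|D(m_{j-1})^TW_j|^2=\|\Pi_jD(m_{j-1})\|_2^2+o_P(d). \tag{9}$$

According to the value of $\Theta$, the vector $m_{j-1}$ is one of at most $\sqrt d$ candidates $y\in B$, each $\mathcal F_{(j-1)b}$-measurable. For each candidate, $E\langle W_j,\Psi(y)\rangle^2\le1$. With $g_k=D(y)^T\phi_k$,

$$|D(y)^TW_j|^2-\|\Pi_jD(y)\|_2^2=\sum_k\Big((Z_k^2-1)|g_k|^2+2Z_k\sum_{i<k}\langle g_k,g_i\rangle Z_i\Big)$$

is a sum of martingale differences over the block.

The Gram matrix of the $g_k$ has norm at most $C_0$. Its strictly lower triangular part has norm $O(\log d)$, because it is a sum of $\lceil\log_2b\rceil$ matrices, each made of submatrices in disjoint rows and columns. So the displayed sum has second moment $O(d\log^2d)$. Chebyshev's inequality and a union bound over the candidates prove (9).

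Gaussian conditioning gives $F_0(X)=\sum_j\langle W_j,\Psi(X)\rangle+O_P(1)$. Also $|W_j|^2=b+o_P(d)$. By (5) and (9),

$$F_0(X)=\sum_j\langle W_j,\Psi(m_j)-\Psi(m_{j-1})\rangle+o_P(\sqrt d).$$

By Taylor's formula and (9), the $j$th term is at most

$$\|\Pi_jD(m_{j-1})\|_2\,|m_j-m_{j-1}|+C_0\sqrt b\,|m_j-m_{j-1}|^2+o_P(\sqrt d).$$

Since $\Pi_j$ has rank $b$, replacing $D(m_{j-1})$ by $D(m_j)$ only changes $C_0$. Finally, $\sum_j|m_j-m_{j-1}|^2=1+o_P(1)$ by (6). This proves (8). ∎

Suppose that $P(F_0(X)\ge v\sqrt d)$ does not tend to 0. For each $d$ in a subsequence we can then choose an outcome with $F_0(X)\ge v\sqrt d$, in such a way that (6)–(8) hold with $o$ in place of $o_P$. Pass to a further subsequence on which $q_j,Q_j,V_j$ converge, and use these symbols for the limits. The rest of the argument is deterministic. We have $0=q_0\le\dots\le q_J=1$, $Q_l\le\kappa(q_l)-V_l$, and

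$$v\le\sum_j\sqrt{(Q_j-Q_{j-1})(q_j-q_{j-1})}+O(J^{-1/2}), \tag{10}$$

where the implied constant depends only on $\alpha$ and $p_0$.

Let $l(q)=\max\{l:q_l<q\}$. Bound each nonzero term of (10) by

$$\tfrac12\beta(q_{j-1})(Q_j-Q_{j-1})+\tfrac12(q_j-q_{j-1})/\beta(q_{j-1}).$$

The second parts sum to at most $\mu/2$, by (3). The first parts sum to at most $\frac12\int|\beta'(q)|\,Q_{l(q)+1}\,dq$. Now $Q_{l+1}\le\kappa(q_l)-V_l+O(1/J)$. Also $\kappa'\ge c$, and $|\beta'|\ge1$ on $(2/3,1)$. Using (3) again gives

$$v\le\mu-c\,\mathcal E+O(J^{-1/2}),\qquad\mathcal E=\int_{2/3}^1\big(q-q_{l(q)}+V_{l(q)}\big)\,dq. \tag{11}$$

The next lemma is the heart of the lower bound. If $V_l$ is small, then combinations of past evaluations nearly reproduce the derivatives of polynomials at $m_l$. We test this on polynomials that have two different expressions on $S$. One expression shows that the result is large. The other bounds it in terms of the number of evaluations.

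**Lemma 8.** *If $\alpha$ exceeds an absolute constant and $p_0\ge\alpha$, then $\mathcal E\ge c\,\alpha^{-1}\log^3\alpha$.*

*Proof.* We may assume $\mathcal E\le\alpha^{-1/2}$. Put $K=\lfloor c_1\log\alpha\rfloor$, $N=4^K$ and $\tau=1/(8N)$, where $c_1$ is a small absolute constant.

*Step 1: a grid.* By averaging, choose $\theta_0\in[2/3,2/3+\tau]$ so that the integrand in (11), summed over the points $\theta_s=\theta_0+s\tau$, $0\le s\le N$, is at most $8N\mathcal E$. For small $c_1$ this is below $\tau/100$. Put $l_s=l(\theta_s)$, $y_s=m_{l_s}$ and $n_s=bl_s$. Then $|y_s|^2\le0.9$ for large $d$.

By (6), the increments $y_r-y_{r-1}$ are asymptotically orthogonal, with limiting squared lengths $\lambda_r^2\in[0.99\tau,1.01\tau]$. Orthonormalizing them gives $u_r=(y_r-y_{r-1})/\lambda_r+o(1)$. By (6) and (7),

$$\langle u_r,y_s\rangle=\lambda_r1_{\{r\le s\}}+o(1),\qquad\sum_{k\le n_{r-1}}|\psi_k^j[u_r]|^2=o(d)\quad(1\le j\le p_0). \tag{12}$$

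For $1\le s\le N$ and $1\le i\le d$, write the projection of $D(y_s)e_i$ onto the span of $\Phi(t_1),\dots,\Phi(t_{n_s})$ as $\int\Phi\,d\nu_{si}$. Here $e_i$ is the $i$th coordinate vector, and $\nu_{si}$ is a signed measure on the first $n_s$ points. The error tensors

$$U_{si}^r=\int t^{\otimes r}\,\nu_{si}(dt)-\partial_i(y^{\otimes r})\big|_{y=y_s}$$

satisfy

$$\sum_{s,i}\sum_{r\le p_0}a_r|U_{si}^r|^2\le d\sum_sV_{l_s}\le8Nd\,\mathcal E. \tag{13}$$

For $r\le4K^2+2$ we have $a_r\ge cK^{-3}$. So some integer $p\in[K^2,2K^2)$ satisfies

$$\sum_{s,i}\big(|U_{si}^{p+2}|^2+|U_{si}^{2p+2}|^2\big)\le CKNd\,\mathcal E. \tag{14}$$

*Step 2: test polynomials.* Let $I$ range over the dyadic intervals of $\{1,\dots,N\}$ with $4\le|I|\le2^{K+1}$, so that $\sum_I|I|=KN$. Put $v_I=|I|^{-1/2}\sum_{r\in I}\pm u_r$, with signs $+,-$ on the two halves of $I$. Let $h_I$ be the function with values $\pm|I|^{-1/2}$ on $I$, with signs $-,+,+,-$ on its quarters, and zero elsewhere. Both families are orthonormal.

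Let $H_I$ project onto the span of $\{v_{I'}:I'\supseteq I\}$. It has rank at most $K$. By (12), $|H_Iy_s|^2\le2^{-K}$ for large $d$.

Define

$$\gamma(j)=\Big(\frac{\sin K\phi}{K\sin\phi}\Big)^2,\qquad\text{where }\sin^2\phi=j/p.$$

This is a polynomial in $j$ of degree below $K$, with $\gamma(0)=1$ and $0\le\gamma(j)\le\min(1,2/j)$ on $[0,p]$. Let $\chi(z)$ be the mean of $\gamma$ under the binomial law with parameters $p$ and $z$. Then $\chi$ is also a polynomial of degree below $K$, and $(1-z)^p\le\chi(z)\le1$ on $[0,1]$.

On $(\mathbb R^d)^{\otimes p}$, let $\Gamma_I$ be $\gamma$ applied to the sum of the $p$ operators that act as $H_I$ on one slot. Then $\|\Gamma_I\|\le1$, and

$$\langle t^{\otimes p},\Gamma_It^{\otimes p}\rangle=\chi(|H_It|^2)\qquad\text{for }t\in S. \tag{15}$$

Set

$$g_{si}(x)=x_i\sum_Ih_I(s)\langle v_I,x\rangle\Big[\chi(|H_Ix|^2)-\langle x^{\otimes p},\Gamma_Iy_s^{\otimes p}\rangle\Big],\qquad\Xi=\sum_{s,i}\int g_{si}\,d\nu_{si}.$$

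*Step 3: $\Xi$ is large.* Expansion in Chebyshev polynomials shows that the coefficients of $\chi$ are at most $C^K$. For $j<K$, the symmetric tensor of $|H_Ix|^{2j}$ has squared norm

$$\sum_{|\mathbf a|=j}\binom j{\mathbf a}^2\Big/\binom{2j}{2\mathbf a}\le4^K,$$

since each term is at most 1 and the multi-index $\mathbf a$ has at most $K$ entries. So $g_{si}(x)=\sum_r\langle g^r,x^{\otimes r}\rangle$ with $\sum_r|g^r|^2/a_r\le C^K$. By (13) and Cauchy–Schwarz,

$$\Xi\ge\sum_{s,i}\partial_ig_{si}(y_s)-C^KNd\sqrt{\mathcal E}.$$

Let $z_{Is}$ be the value at $x=y_s$ of the square bracket in $g_{si}$. Then $|z_{Is}-1|\le p2^{-K}+0.9^p\le0.01$. Differentiating the factor $x_i$ gives the main term:

$$\sum_{s,i}\partial_ig_{si}(y_s)=d\sum_I\sum_sh_I(s)\langle v_I,y_s\rangle z_{Is}+o(d).$$

If all $\lambda_r$ were $\sqrt\tau$ and all $z_{Is}$ were 1, then by (12) the inner sum would tend to $|I|\sqrt\tau/8$. The deviations change it by at most $0.02|I|\sqrt\tau$. The total is therefore at least $0.1\,dKN\sqrt\tau$ for large $d$. Since $\mathcal E\le\alpha^{-1/2}$, a small enough $c_1$ gives

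$$\Xi\ge c\,dK\sqrt N. \tag{16}$$

*Step 4: $\Xi$ is small.* Let $\Omega_s$ project onto the span of the tensors $t_k^{\otimes(p+2)}$ with $k\le n_s$. Define the map

$$T_{si}=\sum_Ih_I(s)\,e_i^T\otimes v_I^T\otimes\Gamma_I$$

from tensors of order $p+2$ to tensors of order $p$. We identify such maps with tensors of order $2p+2$. By (15),

$$\int g_{si}\,d\nu_{si}=\Big\langle T_{si}\Omega_s,\int t^{\otimes(p+2)}\otimes(t^{\otimes p}-y_s^{\otimes p})\,\nu_{si}(dt)\Big\rangle.$$

By the product rule, the last integral equals

$$y_s^{\otimes(p+2)}\otimes\partial_i(y^{\otimes p})\big|_{y=y_s}+U_{si}^{2p+2}-U_{si}^{p+2}\otimes y_s^{\otimes p}.$$

For every tensor $w$ we have $\sum_i|T_{si}w|^2\le K^2|w|^2$. So the first term contributes at most $NKp\sqrt d=o(d)$ to $\Xi$. By (14),

$$\Xi\le\big(CKNd\,\mathcal E\big)^{1/2}\Big(\sum_{s,i}\|T_{si}\Omega_s\|_2^2\Big)^{1/2}+o(d). \tag{17}$$

For $k\le n_N$, let $s(k)$ be the least $s\ge1$ with $n_s\ge k$. Put $w_{Ik}=(\mathrm{Id}\otimes v_I^T\otimes\Gamma_I)\psi_k^{p+2}$. Then

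$$\sum_{s,i}\|T_{si}\Omega_s\|_2^2=\sum_k\sum_{s\ge s(k)}\Big|\sum_Ih_I(s)w_{Ik}\Big|^2\le2\sum_k\sum_{I\ni s(k)}|w_{Ik}|^2+o(d). \tag{18}$$

Indeed, intervals to the left of $s(k)$ contribute nothing. Those to its right contribute $o(d)$ in total, by (12). For those containing $s(k)$ we used the orthonormality of the $h_I$.

Fix $k$ with $\psi_k^{p+2}\ne0$. The intervals containing $s(k)$ form a chain. Complete the $v_I$ to an orthonormal basis of $\mathbb R^d$. In the corresponding product basis, every $\Gamma_I$ is diagonal. The squared coordinates of the symmetric unit tensor $\psi_k^{p+2}$ define an exchangeable sequence $X_0,\dots,X_{p+1}$ of basis vectors.

Call $j\ge1$ marked if $X_j=v_I$ for some $I$ in the chain. In that case, let $N_j$ count the other marked indices whose interval contains $I$. By exchangeability,

$$\sum_{I\ni s(k)}|w_{Ik}|^2=E\big[1_{\{1\text{ marked}\}}\gamma(N_1)^2\big]=\frac1{p+1}\,E\sum_{j\text{ marked}}\gamma(N_j)^2.$$

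List the marked indices by decreasing interval length. The $r$th has $N_j\ge r-1$. So the last sum is at most $1+\sum_{r\ge1}\min(1,2/r)^2\le5$.

Thus (18) is at most $C\alpha d/K^2$ for large $d$, and (17) gives $\Xi\le Cd\sqrt{N\alpha\mathcal E/K}+o(d)$. Comparison with (16) yields $\mathcal E\ge cK^3/\alpha$. ∎

*Proof of Theorem 2.* Insert Lemma 8 into (11) and let $J\to\infty$. Then let $p_0\to\infty$, using Lemma 1. By the reduction to the sphere, for each large fixed $\alpha$, every sequence of algorithms with $n\le\alpha d$ satisfies

$$P\Big(f(X)\le\big(\mu-c\,\alpha^{-1}\log^3\alpha\big)\sqrt d\Big)\to1.$$

Take $\alpha=c_2\varepsilon^{-1}\log^3(1/\varepsilon)$ with $c_2=c/(2\mu)$. For small $\varepsilon$ we have $\alpha\ge1/\varepsilon$, so the bound is at most $(1-2\varepsilon)\mu\sqrt d$. Since $\max_Bf/\sqrt d\to\mu$, the theorem follows. ∎

*Proof of Theorem 3.* Now every $\phi_k$ is $\mathcal G_1$-measurable. By (5), each $D(m_j)$ in the definition of $Q_J$ may be replaced by $D(m_1)$. Hence $Q_J\le\xi_0'(q_1)$ in the limit. The first term of (10) is $O(J^{-1/2})$. By Cauchy–Schwarz, the others sum to at most $\sqrt{(1-q_1)\xi_0'(q_1)}\le8^{-1/4}$. Let $J\to\infty$ and then $p_0\to\infty$. The theorem follows because $8^{-1/4}/\mu=108^{-1/4}<0.32$. ∎

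## References

Barak, B., Raghavendra, P., Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. In: *Proceedings of FOCS*.

Benning, F., Döring, L. (2026). Gradient span algorithms make predictable progress in high dimension. *Journal of Machine Learning Research*, 27.

Calvin, J. (2007). A lower bound on complexity of optimization on the Wiener space. *Theoretical Computer Science*, 383, 132–139.

Calvin, J. (2011). An adaptive univariate global optimization algorithm and its convergence rate under the Wiener measure. *Informatica*, 22, 471–488.

Calvin, J., Hefter, M., Herzwurm, A. (2017). Adaptive approximation of the minimum of Brownian motion. *Journal of Complexity*, 39, 17–37.

Chen, W.-K., Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Communications in Mathematical Physics*, 350, 129–173.

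Dwork, C., Naor, M., Pitassi, T., Rothblum, G. (2010). Differential privacy under continual observation. In: *Proceedings of STOC*.

El Alaoui, A., Montanari, A., Sellke, M. (2021). Optimization of mean-field spin glasses. *Annals of Probability*, 49, 2922–2960.

Fyodorov, Y., Sommers, H.-J. (2007). Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. *Nuclear Physics B*, 764, 128–167.

Grill, J.-B., Valko, M., Munos, R. (2018). Optimistic optimization of a Brownian. In: *Proceedings of NeurIPS*.

Huang, B., Sellke, M. (2022). Tight Lipschitz hardness for optimizing mean field spin glasses. In: *Proceedings of FOCS*.

Klimovsky, A. (2012). High-dimensional Gaussian fields with isotropic increments seen through spin glasses. *Electronic Communications in Probability*, 17.

Kushner, H. (1962). A versatile stochastic model of a function of unknown and time-varying form. *Journal of Mathematical Analysis and Applications*, 5, 150–167.

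Lifshits, M.A. (1995). *Gaussian Random Functions*. Kluwer, Dordrecht.

Mockus, J. (1972). On Bayesian methods of search for the extremum. *Automatics and Computers*, 3, 53–62.

Montanari, A. (2019). Optimization of the Sherrington–Kirkpatrick Hamiltonian. In: *Proceedings of FOCS*.

Nisan, N., Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 301–313.

Petermichl, S. (2000). Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol. *Comptes Rendus de l'Académie des Sciences, Série I*, 330, 455–460.

Ritter, K. (1990). Approximation and optimization on the Wiener space. *Journal of Complexity*, 6, 337–364.

Sellke, M. (2021). Optimizing mean field spin glasses with external field. arXiv:2105.03506.

Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. *Communications on Pure and Applied Mathematics*, 74, 1021–1044.

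Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368, 107140.

Wasilkowski, G. (1993). Integration and approximation of multivariate functions: average case complexity with isotropic Wiener measure. *Bulletin of the American Mathematical Society*, 28, 308–314.
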